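# Two rounds suffice – The worst-case cost of solving inverse problems with a conditional sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Many inverse methods in hydrogeology steer a geostatistical simulator towards the observations by imposing synthetic hard data. We determine how many calls to the simulator this requires. The model space is finite and the likelihood is known. The simulator honors hard data exactly and reports their prior probability with a fixed relative accuracy $\delta>0$.

For any positive likelihood and any closed convex class of priors, we consider samplers that must deliver on this class and must not mislead on any other prior. Their least cost is given by a linear program, up to a factor that depends only on the accuracies. It is reached with **two parallel rounds** of simulation, while a single round can require its square. For data generated by the model, a similar result holds in the worst case over all priors, with a loss in cost and error that is logarithmic in the number of models.

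For independent experiments on the blocks of an arbitrarily correlated field, we obtain the exact exponential rate. A noisy binary map with $n$ pixels costs at most $2^{0.121n+o(n)}$ calls for every prior, and the optimal exponent at each noise level is that of Prange's decoding algorithm. For head losses across finely layered Darcy columns, hard data gain at most a logarithmic factor per observation in the worst case. For weak binary soft data, they reduce the worst-case cost $\Lambda$ of rejection sampling to $\Lambda^{0.1303\ldots+o(1)}$, and no further.

**Keywords:** bayesian inversion, conditional simulation, synthetic hard data, query complexity, parallelization, monte carlo

## 1 Introduction

### 1.1 Motivation

Forecasts of groundwater flow depend on buried channels, lenses, and conduits that are only observed indirectly. Geological knowledge about such structures rarely comes as a formula. It comes as a program that draws plausible facies maps, and a probabilistic inversion must accept this program as its prior [Mosegaard and Tarantola, 1995]. Drawing maps until one fits the observations is correct, but very slow.

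Most of these programs let the user prescribe the facies at chosen pixels. Such *hard data* were meant for boreholes, but they can also be invented in order to guide the simulation. The idea goes back to pilot points [de Marsily et al., 1984]. It underlies iterative spatial resampling [Mariethoz et al., 2010], sequential Gibbs sampling [Hansen et al., 2012], and the PoPEx algorithm of Jäggli [2018].

PoPEx learns its synthetic hard data from all earlier realizations and runs many simulations at once. Jäggli [2018] observed large gains over prior sampling, and no loss of accuracy from the parallelization. This raises two questions. How large can the gain from synthetic hard data be? And can the largest gain be had in parallel, although learning is a sequential activity?

### 1.2 Preview and Scope

The methods above are supported by asymptotic arguments and numerical comparisons [Jäggli, 2018, Juda et al., 2023]. Sharp sample sizes are known for a fixed proposal [Chatterjee and Diaconis, 2018, Block and Polyanskiy, 2023], and for a known Gaussian prior with an unknown Lipschitz log-likelihood [Vence-Nogueira, 2026]. Conditioning on pixel values has been studied as an oracle for testing distributions [Bhattacharyya and Chakraborty, 2018] and for sampling the prior itself in parallel [Anari et al., 2024].

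The closest line of work concerns priors given by diffusion models. There, particular families of likelihoods are known to be tractable, or to be hard under complexity assumptions [Gupta et al., 2024, Bruna and Han, 2024, Moitra et al., 2026]. We know of no earlier result that determines the cost of inversion with hard data for every likelihood.

We answer both questions for a known likelihood and a simulator that also reports the approximate probability of the hard data. The lower bounds are unconditional and cover all adaptive strategies.

- Theorem 4.3 treats a fixed set of observations. It identifies the cost over any closed convex class of priors and reaches it in two rounds.
- Theorem 4.6 treats observations generated by the model, with logarithmic losses.
- Theorem 4.7 gives the exact worst-case rate for independent experiments.

Section 2 states the inverse problem and three examples. Section 3 describes the simulator. Section 4 contains the algorithm and the proofs of its optimality. The examples are solved in section 5, and section 6 discusses the limits of the results.

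## 2 Probabilistic Inverse Problem

A **model** $m=(m_1,\dots,m_n)$ assigns a facies to each of $n$ pixels. The **model space** $\mathcal M$ is any finite set of at least two models. We write $\mu(f)=\sum_m\mu(m)f(m)$, $a\wedge b=\min(a,b)$, and $\mathbf 1_B$ for the indicator of $B$. A prior $\rho$ and a likelihood $L\ge0$ with $\rho(L)>0$ define the **posterior**
$$\sigma(m)=\rho(m)L(m)/\rho(L).$$

We distinguish two situations. With **fixed data**, one likelihood $L>0$ is given, and the observations may be very surprising under the prior. With **typical data**, $L_d(m)$ is the probability that the model $m$ produces the observation $d$, which ranges over a finite set. Then $d$ occurs with probability $\rho(L_d)$ and has posterior $\sigma_d$.

**Example 2.1** (Noisy facies map). *There are two facies. A survey reads every pixel and is wrong independently with probability $p\in(0,1/2)$.*

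**Example 2.2** (Darcy columns). *Each of $r$ columns consists of $n_0$ equal layers in series, each made of one of two facies. By Darcy's law, the head loss at a given discharge is an affine function of the proportion of the less permeable facies. For each column, a gauge tells which of $M$ equal subintervals of $[0,1]$ contains this proportion.*

**Example 2.3** (Soft data). *On $\mathcal M=\{0,1\}^n$, a fixed probability map favors facies 1 at pixel $i$ by a factor $\lambda_i>1$, so that $L(m)=\prod_i\lambda_i^{m_i}$.*

In all three examples the prior may correlate the pixels in any way.

## 3 Conditional Sampler

### 3.1 Mathematical Concepts

We identify the hard data $(I,v)$ with the set $h=\{m\in\mathcal M: m_I=v\}$. The whole space and all single models are sets of this kind.

A **call** to the simulator with input $h$ returns "impossible" if $\rho(h)=0$. Otherwise it returns a fresh draw from $\rho(\cdot\mid h)$ and a **report** $\hat\rho$ with
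$$|\ln\hat\rho-\ln\rho(h)|\le\delta,\qquad 0<\delta\le 1/10 .$$
A sequential simulator can obtain $\rho(h)$ as a product of conditional probabilities [Jäggli, 2018, chapter 6]. Our upper bounds allow arbitrary errors within this tolerance. Our lower bounds already hold for the **reference simulator**, whose errors $\ln\hat\rho-\ln\rho(h)$ are uniform on $[-\delta,\delta]$ and independent of everything else.

A **sampler** is a randomized algorithm that knows the likelihood and makes $T\ge1$ calls. It then returns a model or gives up. Each call may depend on all earlier answers, and samplers that stop early are padded with idle calls. A **round** is a batch of calls that are chosen before any of them is answered.

For fixed data, a sampler **solves** a class $\mathcal P$ of priors with error $\varepsilon$ if

(a) for *every* prior and every $B\subset\mathcal M$, it returns a model in $B$ with probability at most $\sigma(B)+\varepsilon$;

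(b) for every prior in $\mathcal P$, it gives up with probability at most $\varepsilon$.

The class expresses what the user expects, for instance given facies proportions or mixtures of given training images. If this expectation is wrong, the sampler may fail but must not mislead. On $\mathcal P$, its total variation error is at most $2\varepsilon$.

For typical data, the sampler receives $d$. Its **mean error** is
$$\sup_\rho\sum_d\rho(L_d)\,\mathrm{TV}(\text{output},\sigma_d),$$
where giving up counts as an error.

### 3.2 What a Call Reveals

The reference simulator makes sense for any non-negative measure in place of $\rho$. We let samplers be defined on all sequences of answers.

**Lemma 3.1.** *Let $\mu,\mu'$ be non-negative measures that differ at a single model, and let $c>0$. Assume $|1/c-1|\le a'$ and $|\mu'(h)-\mu(h)|\le a_h\,\mu(h)$, where $a_h=\infty$ imposes nothing. The outputs of a sampler on $\mu$ and on $c\mu'$ differ in total variation by at most*
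$$\mathbb E\sum_{t=1}^T 1\wedge\frac{2(a_{h_t}+a')}{\delta},$$
*where $h_1,\dots,h_T$ are its calls on $\mu$.*

*Proof.* Couple the two runs until their answers first differ. It suffices to bound the distance between the two answers to one call $h$, and we may assume $a_h,a'\le1/2$. If $\mu(h)=0$, both answers are "impossible". Otherwise the conditional laws differ by at most $a_h$. The logarithms of the reports are uniform on intervals of length $2\delta$, shifted by at most $2(a_h+a')$. The distance is therefore at most $a_h+(a_h+a')/\delta$. □

The reports cannot be dropped. Rejection sampling from the prior needs $O(\Lambda)$ calls, where $\Lambda=\max L/\min L$, and realizations alone do not improve on this.

**Proposition 3.2.** *A sampler that ignores the reports and solves the class of all priors with error $1/10$ needs $T\ge\Lambda/15$.*

*Proof.* Let $m^-\neq m^+$ minimize and maximize $L$. Consider the priors proportional to $\mathbf 1_{m^-}+(a/\Lambda)\mathbf 1_{m^+}$ for $a=1/3$ and $a=3$. They give $\sigma(m^+)=1/4$ and $3/4$. The sampler thus returns $m^+$ with probability at most $0.35$ in the first case and at least $0.55$ in the second. The answers to a call differ only if it contains both models, and then by at most $3/\Lambda$ in total variation. □

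## 4 Two-Round Algorithm

### 4.1 Sampling Scheme

A **design** is a random function $g=u\mathbf 1_h$ with finitely many possible values. It consists of hard data $h$ and a weight $u\ge0$. Its **coverage** is
$$c(m)=\mathbb E\,[\,g(m)\wedge L(m)\,].$$
The first round measures how probable the hard data are. The second distributes the simulations accordingly. This combines two-phase sampling [Neyman, 1938] with rejection from piecewise constant bounds [Dymetman et al., 2012, Maddison et al., 2014].

**Algorithm 1** Two-round sampler

> **Input:** a design $g$, a number $K>0$, and integers $N,N'$.
>
> **Round 1.** Draw independent copies $g_j=u_j\mathbf 1_{h_j}$ for $j=1,\dots,N$. Call each $h_j$ and keep the report $\hat\rho_j$, with $\hat\rho_j=0$ if $h_j$ is impossible. Give up if all $u_j\hat\rho_j$ vanish.
>
> **Round 2.** Perform $N'$ independent trials. In each, select $j$ with probability proportional to $u_j\hat\rho_j$ and simulate $m$ given $h_j$. Reject $m$ if $L(m)=0$, and otherwise accept it with probability
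> $$\Big(1\wedge\frac{L(m)}{u_j}\Big)\Big(1\wedge\frac{L(m)}{Kc(m)}\Big).$$
>
> **Output:** the accepted model with the lowest trial number. Give up if there is none.

**Lemma 4.1.** *Let $Z=\rho(L)>0$ and put*
$$\beta=1-\rho(L\wedge Kc)/Z,\qquad \ell=\mathbb E\rho(g)/Z,\qquad \eta=\beta+\sqrt{K/N}.$$
*Algorithm 1 returns a model in $B$ with probability at most $\sigma(B)+\eta+\delta/2$. It gives up with probability at most $2\eta+2K\ell/N'$.*

*Proof.* Define $Y_j=(g_j\wedge L)(L\wedge Kc)/c$, with $Y_j=0$ where $c=0$. Then $\mathbb EY_j=L\wedge Kc$ and $0\le Y_j\le KL$. Given round 1, a trial selects $j$, produces $m$, and accepts it with probability
$$\frac{\hat\rho_j}{\rho(h_j)}\cdot\frac{\rho(m)Y_j(m)}{K\sum_iu_i\hat\rho_i}.\tag{4.1}$$
Put $S(B)=(NZ)^{-1}\sum_j\rho(Y_j\mathbf 1_B)$ and $S=S(\mathcal M)$. We have $\mathbb ES(B)\le\sigma(B)$, $\mathbb ES=1-\beta$, and $\operatorname{Var}S\le K/N$. Hence $\mathbb E(1-S)_+\le\eta$.

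If $S=0$, nothing is accepted. Otherwise, with exact reports, an accepted model lies in $B$ with probability $S(B)/S\le S(B)+(1-S)_+$. Inexact reports shift the log-odds of this event by at most $2\delta$, and thus its probability by at most $\delta/2$. Taking expectations proves the first claim.

Let $V=(NZ)^{-1}\sum_j\rho(g_j)$, so that $\mathbb EV=\ell$. By (4.1), a trial succeeds with probability $q\ge e^{-2\delta}S/(KV)$. If $S\ge1/2$, all trials fail with probability at most $1/(eqN')\le2KV/N'$. Finally, $\mathbb P(S<1/2)\le2\eta$. □

### 4.2 Optimality for Fixed Data

The lemma suggests the following definition. Let $\kappa(L,\mathcal P)$ be the infimum of all $K$ for which some design satisfies
$$\mathbb E\rho(g)\le\rho(L)\quad\text{for all }\rho\in\mathcal P,\qquad\quad Kc(m)\ge L(m)\quad\text{for all }m.\tag{4.2}$$
These conditions force $K\ge1$, and the constant design $g=\min L$ shows that $\kappa\le\Lambda$.

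A weight above $\max L$ can be lowered. A weight between two neighboring values in $\{0\}\cup L(\mathcal M)$ can be randomized between them without changing $\mathbb Eg$ or $c$. Therefore $1/\kappa$ is the value of a linear program in finitely many variables. For the class of all priors, the first condition reads $\mathbb Eg\le L$.

For the converse, we show that a sampler must be able to notice every model whose weight could change the posterior. Given a prior $\rho$, put
$$f_h(m)=\frac{\rho(L)}{L(m)\,\rho(h)}\in(0,\infty]\quad\text{for }m\in h,\qquad f_h(m)=0\quad\text{otherwise.}$$
This argument and the duality that follows it are in the spirit of randomized certificate complexity [Aaronson, 2008].

**Lemma 4.2.** *Let $L>0$, and let a sampler solve $\{\rho\}$ with error $1/10$. For every model $m$, its calls on $\rho$ satisfy*
$$\mathbb E\sum_{t=1}^T\big[\,1\wedge f_{h_t}(m)+1\wedge f_{\mathcal M}(m)\,\big]\ge\frac{\delta}{180}.$$
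*In particular, if a probability $Q$ satisfies $Q(1\wedge f_h)\le v$ for all $h$, then $T\ge\delta/(360v)$.*

*Proof.* If $\rho(m)=1$, then $f_{\mathcal M}(m)=1$ and there is nothing to prove. Otherwise we change $\rho$ at $m$ to obtain a measure $\mu'$, and compare $\rho$ with the prior $\rho'=\mu'/\mu'(\mathcal M)$.

If $\sigma(m)\le1/2$, add the mass $9\rho(L)/L(m)$. The event $\mathcal M\setminus\{m\}$ then has posterior probability at most $0.1$. The sampler returns a model in this event with probability at most $0.2$ on $\rho'$, and at least $1-0.1-0.6=0.3$ on $\rho$.

If $\sigma(m)>1/2$, remove the mass $\rho(m)\le\rho(L)/L(m)$. The sampler returns $m$ with probability at most $0.1$ on $\rho'$ and at least $0.3$ on $\rho$.

In both cases the outputs differ by at least $1/10$. Lemma 3.1 with $a_h=9f_h(m)$ and $a'=9f_{\mathcal M}(m)$ gives the inequality. Averaging it over $Q$ gives the last claim. □

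**Theorem 4.3.** *Let $L>0$, let $\mathcal P$ be a non-empty closed convex class of priors, and put $\kappa=\kappa(L,\mathcal P)$.*

*(i) For $\delta\le\varepsilon\le1/10$, algorithm 1 solves $\mathcal P$ with error $\varepsilon$ in two rounds and at most $17\kappa/\varepsilon^2$ calls.*

*(ii) Every sampler that solves $\mathcal P$ with error $1/10$, in any number of rounds, needs at least $\delta\kappa/720$ calls.*

*Proof.* (i) Take a design satisfying (4.2) with $K$ close to $\kappa$, and put
$$N=\lceil16K/\varepsilon^2\rceil,\qquad N'=\lceil4K/\varepsilon\rceil.\tag{4.3}$$
Lemma 4.1 applies with $\beta=0$ for all priors and $\ell\le1$ on $\mathcal P$.

(ii) Let $K<\kappa$. Let $Q$ range over the probabilities on $\mathcal M$, and $\mu$ over the compact convex set $\{\rho/\rho(L):\rho\in\mathcal P\}$. Consider
$$\Phi(g;Q,\mu)=K\,Q(c/L)-\mathbb E\mu(g).$$
Every design has $\min_{Q,\mu}\Phi\le1$. Otherwise $Kc>(1+\ell)L$ everywhere, where $\ell=\max_\mu\mathbb E\mu(g)$. Keeping $g$ with probability $1/(1+\ell)$, and replacing it by $0$ otherwise, would then satisfy (4.2).

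The function $\Phi$ is affine in the law of $g$. It is affine and continuous in $(Q,\mu)$, which ranges over a compact convex set. Under these conditions the minimax theorem [Fan, 1953] gives $\min\sup\Phi=\sup\min\Phi$. Hence one pair $(Q,\mu)$, with $\mu=\rho/\rho(L)$ and $\rho\in\mathcal P$, satisfies
$$K\,Q\big(1\wedge (u\mathbf 1_h/L)\big)\le1+u\mu(h)\qquad\text{for all }u\text{ and }h.$$
Take $u=1/\mu(h)$, or let $u\to\infty$ if $\mu(h)=0$. We obtain $Q(1\wedge f_h)\le2/K$, and lemma 4.2 gives $T\ge\delta K/720$. □

### 4.3 Parallel Scaling

For fixed accuracies, algorithm 1 finishes within $O(1+\kappa/n_{\rm par})$ successive calls on $n_{\rm par}$ processors, and no sampler does better. The one exchange of information between its rounds is needed.

**Proposition 4.4.** *In theorem 4.3(i), one round of $O(\kappa^2/\varepsilon^3)$ calls suffices. Conversely, for every $K=2^k$ with $k\ge1$, there is a likelihood with $\kappa\le K$ on the class of all priors, for which one round with error $1/10$ needs at least $\delta K^2/1080$ calls.*

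*Proof.* For the first claim, call each $h_j$ a total of $N'+1$ times and serve round 2 from the stored realizations.

For the second, let $m=(y,z)\in\{0,1\}^k\times\{0,1\}^k$ and $L=K^{-4\pi(y)-\pi(z)}$, where $\pi\in\{0,1\}$ is the parity. The design that imposes a uniform $y$ with weight $K^{-4\pi(y)}$ satisfies (4.2).

Draw $m^*=(y^*,z^*)$ uniformly with both parities even. Let $\mu$ put mass $K^2$ on each model with odd $y$, mass $2$ on each $(y^*,z)$ with odd $z$, and no mass elsewhere. Then $\mu(L)\le2$. For the prior proportional to $\mu$, we thus have $f_h(m^*)\le2/\mu(h)$. A fixed $h$ falls into one of three cases.

- If it leaves a pixel of $y$ free, then $f_h(m^*)\le2/K^2$.
- If it fixes $y$ and $j<k$ pixels of $z$, it contains $m^*$ with probability at most $2^{1-j}/K$, and in that event $\mu(h)=2^{-j}K$.
- If it fixes all pixels, it contains $m^*$ with probability at most $4/K^2$.

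Hence $\mathbb E[1\wedge f_h(m^*)]\le4/K^2$. In a single round the calls do not depend on the prior. Averaging lemma 4.2 over $m^*$ gives $6T/K^2\ge\delta/180$. □

### 4.4 Optimality for Typical Data

Lemma 4.2 hides a model of small prior probability. For typical data we must instead hide the model that produced the observations.

We now use one design $g_d$ for each $d$, with coverage $c_d$ relative to $L_d$. Let $\kappa_\varepsilon$ be the infimum of all $K$ for which designs exist with
$$\sum_d\mathbb Eg_d(m)\le1,\qquad\sum_dL_d(m)\wedge Kc_d(m)\ge1-\varepsilon\qquad\text{for all }m.\tag{4.4}$$
The difficult priors will consist of a background $P$ and $A$ random scenarios drawn from a distribution $Q$.

**Lemma 4.5.** *Let $P,Q$ be probabilities on $\mathcal M$, put $\nu(d)=(P(L_d)+Q(L_d))/2$, and let $A\ge1$ be an integer. Let $b(m,d)\in[0,1]$ vanish unless $L_d(m)\ge A\nu(d)$. Put*
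$$w_d(m)=Q(m)\,b(m,d)\,L_d(m),\qquad\alpha=\sum_dw_d(\mathcal M).$$
*Assume that numbers $e(d)$ satisfy*
$$w_d(m)\le e(d),\qquad w_d(h)\Big(1\wedge\frac1{A\,P(h)}\Big)\le e(d)\qquad\text{for all }m,h,d.\tag{4.5}$$
*Then every sampler with $T$ calls and mean error at most $\varepsilon$ satisfies*
$$\frac\alpha3-2\varepsilon\le\frac{3T}{\delta}\sum_de(d).$$

*Proof.* Draw $m^1,\dots,m^A$ independently from $Q$ and form the prior
$$\rho=\frac12P+\frac1{2A}\sum_i\mathbf 1_{m^i}.$$
Let $p_d$ be the law of the output for this prior and the data $d$. We estimate
$$\Gamma=\sum_d\mathbb E\big[b(m^1,d)\,L_d(m^1)\,p_d(m^1)\big]$$
from both sides.

We have $\sigma_d(m^1)\ge L_d(m^1)/(2A\rho(L_d))$ and $\mathbb E[\rho(L_d)\mid m^1]\le\nu(d)+L_d(m^1)/(2A)$. Wherever $bL_d>0$, Jensen's inequality gives
$$\mathbb E[\sigma_d(m^1)\mid m^1]\ge\frac{L_d(m^1)}{2A\nu(d)+L_d(m^1)}\ge\frac13 .$$
The scenarios are exchangeable and $A^{-1}\sum_iL_d(m^i)\le2\rho(L_d)$. Replacing $p_d$ by $\sigma_d$ therefore changes $\Gamma$ by at most $2\varepsilon$. It follows that $\Gamma\ge\alpha/3-2\varepsilon$.

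Now run the sampler on $\mu=\rho-\mathbf 1_{m^1}/(2A)$. For fixed $d$, its calls $h_t$ and its output $\hat m$ are independent of $m^1$. Since $\mu\ge P/2$, lemma 3.1 gives, conditionally on the scenarios,
$$p_d(m^1)\le\mathbb P(\hat m=m^1)+\frac2\delta\,\mathbb E\sum_t\mathbf 1_{h_t}(m^1)\Big(1\wedge\frac1{A\,P(h_t)}\Big).$$
Multiply by $bL_d$ and average over $m^1$ first. By (4.5), $\Gamma\le(1+2T/\delta)\sum_de(d)$. □

**Theorem 4.6.** *Let $\delta\le\varepsilon\le1/10$ and $J=\log_2(16|\mathcal M|/\varepsilon)$.*

*(i) Algorithm 1 reaches mean error $5\varepsilon$ in two rounds and at most $17\kappa_\varepsilon/\varepsilon^2$ calls.*

*(ii) Every sampler with mean error at most $\varepsilon/(24J)$, in any number of rounds, needs at least $\delta\varepsilon\kappa_\varepsilon/(108J)$ calls.*

*Proof.* (i) Take designs satisfying (4.4) with $K$ close to $\kappa_\varepsilon\ge1-\varepsilon$, and use (4.3). By lemma 4.1, the error for the data $d$ is at most $3\beta_d+3\varepsilon/4+\delta/2+\varepsilon\ell_d/2$. By (4.4), $\sum_d\rho(L_d)\beta_d\le\varepsilon$ and $\sum_d\rho(L_d)\ell_d\le1$.

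(ii) We may assume $8/\varepsilon\le K<\kappa_\varepsilon$, since otherwise the claim follows from $T\ge1$. For probabilities $P,Q$ and measures $0\le Q_d\le Q$, consider
$$\Psi=\sum_d\big[(Q-Q_d)(L_d)+K\,Q_d(c_d)-\varepsilon\,\mathbb EP(g_d)\big].$$
For given designs, the minimum of $\Psi$ is
$$\min_m\sum_d(L_d\wedge Kc_d)(m)-\varepsilon\max_m\sum_d\mathbb Eg_d(m).$$
The first term is at most 1, so a value above $1-\varepsilon$ would imply (4.4). By the minimax theorem, one choice of $P,Q,(Q_d)$ therefore has $\Psi\le1-\varepsilon$ for all designs. Put
$$\xi(d)=\sup_{g=u\mathbf 1_h}\big[K\,Q_d(g\wedge L_d)-\varepsilon P(g)\big]\ge0 .$$
The bound on $\Psi$ says that $\varepsilon+\sum_d\xi(d)\le\sum_dQ_d(L_d)\le1$. Moreover,
$$Q_d(g\wedge L_d)\le\big(\xi(d)+P(g)\big)/K\qquad\text{for all }g=u\mathbf 1_h.\tag{4.6}$$

Give the pair $(m,d)$ the mass $Q_d(m)L_d(m)$, and define $\nu$ as in lemma 4.5. The total mass is at least $\varepsilon$. By (4.6) with the constant $g=\nu(d)$, the pairs with $L_d(m)<\nu(d)$ carry at most $2/K\le\varepsilon/4$. Those with $Q(m)<\varepsilon/(4|\mathcal M|)$ also carry at most $\varepsilon/4$. Since $\nu(d)\ge Q(m)L_d(m)/2$, the remaining pairs of positive mass satisfy
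$$1\le L_d(m)/\nu(d)\le8|\mathcal M|/\varepsilon .$$
Hence there is a power of two $A\ge1$ for which the class $A\nu(d)\le L_d(m)<2A\nu(d)$ carries a mass $\alpha\ge\varepsilon/(2J)$.

Let $b=Q_d/Q$ on this class, with $0/0=0$, and let $b=0$ elsewhere. Put $e(d)=(\xi(d)+2\nu(d))/K$. The two inequalities in (4.5) follow from (4.6) with $g=L_d(m)\mathbf 1_m$ and with $g=2\nu(d)\mathbf 1_h/P(h)$, respectively. If $P(h)=0$, let $u\to\infty$ instead. As $\sum_de(d)\le3/K$, lemma 4.5 gives $\varepsilon/(12J)\le9T/(\delta K)$. □

### 4.5 Independent Experiments

Let the domain consist of $r$ blocks, so that $\mathcal M=\mathcal M_0^r$. The same experiment $W(d\mid x)$ is performed independently on each block. The experiment is arbitrary, and so is the dependence between the blocks under the prior.

We write $\mathrm{Ent}$ for Shannon entropy and $\mathcal I$ for mutual information. Let $X$ be a random block, $D$ its observation, and $H\subset\mathcal M_0$ random hard data with $X\in H$. Define
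$$F=\mathcal I(X;H\mid D)+\big[\mathcal I(X;D)-R(H)\big]_+,\qquad R(H)=\min_P\mathbb E\ln\frac1{P(H)},$$
where $P$ ranges over the probabilities on $\mathcal M_0$. The quantity $R$ is a form of the graph entropy of Körner [1973]. The first term of $F$ is the cost of guessing correct hard data from the observations. The second is the cost of the rejections that remain. Put
$$E(W)=\max_Q\ \min_H\ F,\tag{4.7}$$
where $(X,D)$ has the law $Q\times W$ and the minimum is over the conditional laws of $H$ given $(X,D)$.

Restricting $P$ to mixtures that contain a small fixed share of the uniform distribution shows that $R$ is a uniform limit of Lipschitz functions of the law of $H$. Thus $F$ is continuous, and $\min_HF$ is continuous in the law of $(X,D)$. The choices $H=\mathcal M_0$ and $H=\{X\}$ give
$$\min_HF\le\mathcal I(X;D)\wedge\mathrm{Ent}(X\mid D).\tag{4.8}$$

**Theorem 4.7.** *Fix $W$ and $5\delta\le\varepsilon\le1/10$. As $r\to\infty$, the least number of calls for mean error $\varepsilon$ is $e^{rE(W)+o(r)}$. Two rounds reach this rate.*

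*Proof.* The *type* of a sequence is its empirical distribution. We use three standard facts [Csiszár and Körner, 2011, chapter 2], in which poly denotes a polynomial in $r$.

- There are at most poly types.
- The sequences that complete given ones to a compatible joint type number between $e^{rs}/\mathrm{poly}$ and $e^{rs}$, where $s$ is the corresponding conditional entropy.
- The class of a type $P$ has $P^{\otimes r}$-probability at least $1/\mathrm{poly}$.

*Upper bound.* Call a type of $(m,d)$ good if it is within $r^{-1/3}$ of $Q\times W$, where $Q$ is its first marginal. By Chebyshev's inequality, the type is good with probability $1-o(1)$, uniformly in $m$. By rounding and continuity, each good type extends to a type of $(X,D,H)$ with $X\in H$ and $F\le E(W)+o(1)$.

Fix such an extension. If $d$ has the right type, choose $h=h_1\times\dots\times h_r$ uniformly among the sequences for which $(d,h)$ has the right type. Take as weight the common value $u\le e^{-r\mathrm{Ent}(D\mid X)}$ of $L_d(m)$ on the good type. For all other $d$, put $g_d=0$. If $(m,d)$ has the chosen good type, counting gives
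$$c_d(m)\ge L_d(m)\,e^{-r\mathcal I(X;H\mid D)}/\mathrm{poly}.$$

Now let $m'$ be any model, and let $P$ be its type. If $d$ is uniform in its type class, then so is $h$. The probability that $m'\in h$ is then the same for all models of type $P$. It is therefore at most $\mathrm{poly}\cdot\mathbb E P^{\otimes r}(h)\le\mathrm{poly}\cdot e^{-rR(H)}$. At most $e^{r\mathrm{Ent}(D)}$ values of $d$ contribute, so
$$\sum_d\mathbb Eg_d(m')\le C:=\mathrm{poly}\cdot e^{r(\mathcal I(X;D)-R(H))}.$$
Keep each $g_d$ with probability $1\wedge C^{-1}$, and choose the good type uniformly at random. For large $r$, the resulting designs satisfy (4.4) with $\varepsilon/5$ in place of $\varepsilon$ and $K=e^{rE(W)+o(r)}$. Theorem 4.6(i) applies.

*Lower bound.* We may assume $E(W)>0$. Let $Q$ attain (4.7), and let $\mathcal I_0$ be the corresponding value of $\mathcal I(X;D)$. It is positive by (4.8). We apply lemma 4.5 with scenarios from $\bar Q=Q^{\otimes r}$. The background $\bar P$ gives equal mass to all type classes and is uniform within each. Since $\bar P\ge P^{\otimes r}/\mathrm{poly}$ for every $P$, we have
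$$\bar P(h)\ge e^{-rR(H)}/\mathrm{poly},$$
where $H$ follows the type of $h$.

Let $b$ indicate the pairs $(m,d)$ of positive probability whose type is within $r^{-1/3}$ of $Q\times W$ and for which $\bar P(L_d)\le r\bar Q(L_d)$. The last condition fails with probability at most $1/r$, so $\alpha\to1$. Uniformly on these pairs,
$$L_d(m)\ge e^{r\mathcal I_0-o(r)}\nu(d),\qquad w_d(m)=\bar Q(L_d)\,e^{-r\mathrm{Ent}(X\mid D)+o(r)} .$$
We can thus take $A=e^{r\mathcal I_0-o(r)}$.

Given $d$ and $h$, sort the models $m\in h$ with $b=1$ by the type of $(m,d,h)$. One type contains at most $e^{r\mathrm{Ent}(X\mid D,H)}$ of them. Its contribution to the second expression in (4.5) is therefore at most $\bar Q(L_d)e^{-rF+o(r)}$, and $F\ge E(W)-o(1)$ by continuity. Together with (4.8), this shows that (4.5) holds with $e(d)=\bar Q(L_d)e^{-rE(W)+o(r)}$. Since $2\varepsilon<1/3$, lemma 4.5 ends the proof. □

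## 5 Applications

### 5.1 Noisy Facies Map

We continue example 2.1 and measure entropies in bits. Let $\mathrm{Ent}_2$ be the binary entropy function and put $\omega=\mathrm{Ent}_2(p)\ge2p$. Without hard data, formula (4.7) gives the rate $1-\omega$.

**Corollary 5.1.** *For fixed $p$ and the accuracies of theorem 4.7, the least number of calls is*
$$2^{\,n\omega(1-\mathrm{Ent}_2(p/\omega))+o(n)}.$$

*Proof.* Put $\varphi(s)=s\,\mathrm{Ent}_2(\frac12\wedge\frac ps)$. Its slope lies in $[0,1]$. Let $Y$ indicate that $X\ne D$. We show that $E(W)=\omega-\varphi(\omega)$.

Let $Q$ be uniform, and let $H$ leave the pixel free with probability $s$. Given a free pixel, $Y=1$ has probability at most $p/s$. Hence $\mathrm{Ent}(X\mid D,H)\le\varphi(s)$. A uniform $P$ gives $R(H)\le1-s$. Therefore
$$F\ge\omega-\varphi(s)+(s-\omega)_+\ge\omega-\varphi(\omega).$$

For any $Q$, impose the pixel only if $Y=0$, and then with probability $(1-\omega)/(1-p)$. Let $B$ indicate this event. We get
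$$\mathcal I(X;H\mid D)\le\mathrm{Ent}(B)-\mathrm{Ent}(B\mid Y)=\omega-\varphi(\omega),$$
and $R(H)=(1-\omega)\mathrm{Ent}(X)$ because $B$ is independent of $X$. By Wyner and Ziv [1973], $\mathrm{Ent}(D)$ is a convex function of $\mathrm{Ent}(X)\in[0,1]$ for this channel. Its end values are $\omega$ and $1$, so $\mathcal I(X;D)\le(1-\omega)\mathrm{Ent}(X)$. The second term of $F$ vanishes. □

Numerically, the exponent is largest near $p=0.126$, where it equals $0.1207$. It is the exponent of information set decoding for linear codes [Prange, 1962, Coffey and Goodman, 1990], a method that Zhou et al. [2026] adapted to sampling. In those works, Gaussian elimination plays the role of the conditional simulator. The corollary shows that the same exponent is available for every prior, and that no use of the simulator improves it in the worst case.

### 5.2 Darcy Columns

In example 2.2, every observation averages over many pixels. Hard data then gain at most a factor $O(\ln M)$ per observation over prior sampling.

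**Corollary 5.2.** *If 4 divides $M$ and $n_0\ge2M^2$, then*
$$\ln M-\ln(4+128\ln M)\le E(W)\le\ln M .$$

*Proof.* The upper bound is (4.8). For the lower bound, consider the $M/2$ readings $d$ whose intervals have midpoints $q_d\in[1/4,3/4]$. Let $B_d$ fill the layers independently with proportion $q_d$. By Chebyshev's inequality, it produces the reading $d$ with probability at least $1/2$. Let $P$ be the average of the $B_d$, and let $Q$ be the average of the $B_d$ conditioned on their own readings. Then $\mathcal I(X;D)=\ln(M/2)$.

If $h$ imposes $t$ layers, then $Q(h\mid d)\le2B_d(h)\le2(3/4)^t$. For $t\ge1$, at least $M/(8t)$ of the readings $d'$ satisfy $|q_{d'}-q_d|\le1/(8t)$. Each of them has $B_{d'}(h)\ge(1-\frac1{2t})^tB_d(h)\ge B_d(h)/2$. Thus $P(h)\ge B_d(h)/(1+8t)$ for all $t\ge0$.

Since $X\in H$, we have $\mathcal I(X;H\mid D)\ge\mathbb E\ln(1/Q(H\mid D))$. If $H$ imposes $\bar t$ layers on average, we obtain
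$$F\ge\bar t\ln(4/3)-\ln2\qquad\text{and}\qquad F\ge\ln(M/4)-\ln(1+8\bar t).$$
Use the first bound if $\bar t\ge4\ln M$, and the second otherwise. □

### 5.3 Soft Data

We return to fixed data and example 2.3, where $\Lambda=\prod_i\lambda_i$. For $0<\theta<1$, put
$$p_i=\Big(\frac{\lambda_i^\theta-1}{\lambda_i-1}\Big)^{1/(1-\theta)},\qquad z_i=(\lambda_i-1)p_i=(\lambda_i^\theta-1)p_i^\theta,\qquad E_\theta=(1-\theta)\sum_i\ln(1+z_i).$$
The design below imposes the favored facies on a random set of pixels. This device is known from monotone local search [Fomin et al., 2019] and from the field dynamics [Chen et al., 2021].

**Theorem 5.3.** *Fix $\delta$ and $\lambda_{\max}$, and let $1<\lambda_i\le\lambda_{\max}$. As $\Lambda\to\infty$, the least number of calls that solves the class of all priors with error $1/10$ is*
$$\exp\big(\sup_\theta E_\theta+o(\ln\Lambda)\big).$$
*If also $\max_i\lambda_i\to1$, it is $\Lambda^{\gamma+o(1)}$, where*
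$$\gamma=\max_{0<\theta<1}(1-\theta)\,\theta^{1/(1-\theta)}=0.1303\ldots$$

*Proof.* *Lower bound.* Let $\rho$ and $Q$ have independent pixels, which equal 1 with probabilities $p_i$ and $(\lambda_ip_i)^\theta/(1+z_i)$, respectively. Then $Q(m_i=0)=(1-p_i^\theta)/(1+z_i)$ and $\rho(L)=\prod_i(1+z_i)$.

The expectation $Q(f_h^\theta)$ is a product over the pixels. A pixel that is free or fixed to 1 contributes $(1+z_i)^{\theta-1}$. A pixel fixed to 0 contributes this number times $(1-p_i^\theta)/(1-p_i)^\theta\le1$. Hence $Q(1\wedge f_h)\le Q(f_h^\theta)\le e^{-E_\theta}$, and lemma 4.2 gives $T\ge\delta e^{E_\theta}/360$.

*Upper bound.* Let the set $I$ contain each pixel independently with probability $z_i/(1+z_i)$, and let $\tau$ be its law. Impose facies 1 on $I$ with the weight $a(I)/\tau(I)$, where $a(I)=\prod_{i\in I}(\lambda_i-1)$. We identify $m$ with its set of ones. Then
$$\mathbb Eg(m)=\sum_{I\subset m}a(I)=L(m),\qquad \frac{c(m)}{L(m)}=\sum_{I\subset m}\tau(I)\wedge\frac{a(I)}{L(m)}.$$
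Since $z_i^{1-\theta}(\lambda_i-1)^\theta=\lambda_i^\theta-1$, we have
$$\tau(I)^{1-\theta}\big(a(I)/L(m)\big)^\theta=e^{-E_\theta}\pi_\theta(I),$$
where $\pi_\theta$ includes each $i\in m$ independently with probability $1-\lambda_i^{-\theta}$. Put
$$\Delta(I)=\ln\frac{\tau(I)L(m)}{a(I)}=\sum_{i\in I}\ln p_i+\ln L(m)-\sum_i\ln(1+z_i).$$
The inequality $x\wedge y\ge x^{1-\theta}y^\theta e^{-|\ln(x/y)|}$ and Jensen's inequality give
$$c(m)/L(m)\ge\exp\big(-E_\theta-\pi_\theta(|\Delta|)\big).\tag{5.1}$$

The ratio $(\lambda^\theta-1)/(\lambda-1)$ is $\theta$ times a smooth positive function on $[0,1]\times[1,\lambda_{\max}]$, and it equals 1 at $\theta=1$. Consequently the functions
$$\frac{(1-\lambda^{-\theta})\ln p}{\ln\lambda},\qquad\frac{(1-\lambda^{-\theta})\ln^2p}{\ln\lambda},\qquad\frac{\ln(1+z)}{\ln\lambda}$$
extend continuously to this rectangle and vanish at $\theta=0$. The variance of $\Delta$ under $\pi_\theta$ is therefore $O(\ln\Lambda)$. Moreover, $\theta\mapsto\pi_\theta(\Delta)/\ln\Lambda$ has a modulus of continuity that depends only on $\lambda_{\max}$.

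At $\theta=0$, the mean $\pi_\theta(\Delta)$ is $\ln L(m)\ge0$. At $\theta=1$, it is minus the Kullback-Leibler divergence of $\pi_1$ from $\tau$, and thus at most 0. It vanishes somewhere in $[0,1]$.

Now draw $\theta$ uniformly from $\lceil\ln\Lambda\rceil$ equally spaced points of $(0,1)$. For every $m$, one of these points has $\pi_\theta(|\Delta|)=o(\ln\Lambda)$, uniformly in $m$. By (5.1), the mixed design satisfies (4.2) with $\ln K\le\sup_\theta E_\theta+o(\ln\Lambda)$. Theorem 4.3(i) applies.

Finally, $\ln(1+z)/\ln\lambda\to\theta^{1/(1-\theta)}$ uniformly in $\theta$ as $\lambda\to1$. □

## 6 Discussion and Conclusion

For a known likelihood, the best synthetic hard data can be drawn before the first simulation. The only thing to be learned about the prior is how probable they are. Any further use of the population gains at most a factor depending on the accuracies in theorem 4.3, and nothing in the rate of theorem 4.7. These are worst-case statements, and a method such as PoPEx may still be much faster on a particular prior.

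**Computation of the weights.** PoPEx approximates $\rho(h)$ by a product of marginal probabilities. Proposition 3.2 and theorem 5.3 show how much depends on this quantity. For weak soft data, access to it changes the worst-case cost from $\Lambda$ to less than its seventh root.

**Accuracy of the reports.** The assumption $\delta>0$ is needed. Let $n$ be even and $L=(\sum_im_i-n/2)^2+4^{-n}$. With exact reports, $O(n^2)$ calls determine $\rho(L\mathbf 1_h)$, so the posterior can be simulated pixel by pixel. For fixed $\delta>0$, apply lemma 4.2 with $\rho$ and $Q$ uniform on the models with $n/2$ and $n/2+1$ ones. Every $h$ either has $f_h\le2^{-n}$ on the support of $Q$ or contains at most one of its points. The cost is therefore exponential.

**Open questions.** We counted calls to the simulator. Algorithm 1 evaluates the likelihood once per trial, but constructing the design and its coverage may be expensive for a general flow model. It remains open how many forward solves this takes when the likelihood is itself a black box. We also do not treat simulators whose conditioning is only approximate, and we do not know whether the factor $J$ in theorem 4.6 can be removed.
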